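\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Illumination of zonoids and the variation norm]{On the illumination of zonoids and the extremality of the variation norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lemmens and White showed that the unit ball, $B_n$, of the variation norm on $\R^n/\R(1,\ldots,1)$ has illumination number $\binom{n}{\lceil n/2\rceil}$. This ball is a zonotope, and we ask whether it is extremal among zonoids. We prove that if the largest cube that is a linear image of a $d$-dimensional zonoid $Z$ has dimension $d-k$, then $Z$ can be illuminated by $2^{d-2k-1}\binom{2k+2}{k+1}$ or fewer directions. For $d\geq 2k$ this bound is attained by the product of a variation ball and a cube. For $k\geq 2$ only such products attain it, up to linear maps and the lengths of the generators. We also show that the largest illumination number of a zonoid of dimension $d\geq 3$ which is not a direct product is that of $B_{d+1}$ if $d\leq 7$, and is $2^{d-1}+2$ if $d\geq 8$. Finally, we list all illumination numbers of $d$-dimensional zonoids that exceed $2^{d-1}$.
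\end{abstract}

\maketitle

\section{Introduction}
The illumination number, $i(K)$, of a convex body $K$ is the least number of directions needed so that from every boundary point one of them leads into the interior. It is a classical quantity in combinatorial geometry, and it also occurs in metric fixed point theory. Lemmens, Lins and Nussbaum \cite[Theorem 3.4]{LLN} proved that a nonexpansive map $f$ on a finite dimensional normed space has a nonempty bounded set of fixed points precisely when finitely many of the vectors $f(w)-w$ illuminate the unit ball.

For eigenvectors of order-preserving homogeneous maps on $\R^n_{>0}$ the relevant unit ball is
\[
B_n:=\{x\in\R^n/\R(1,\ldots,1)\colon \max_j x_j-\min_j x_j\leq 1\},
\]
and Lemmens and White \cite{LW} found that $i(B_n)=\binom{n}{\lceil n/2\rceil}$. This is remarkably large. It is within a factor of order $\sqrt n$ of the value $2^{n-1}$ for the cube of the same dimension, although $B_n$ is not a product.

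The ball $B_n$ is a {\em zonotope}, i.e., a Minkowski sum of segments. Limits of zonotopes are called {\em zonoids}. Martini \cite{Ma} proved that a $d$-dimensional zonotope which is not a parallelotope can be illuminated by $\frac34\cdot 2^d$ directions, and Boltyanski and Soltan \cite{BS} extended this to zonoids; see \cite{RSS} for a recent treatment. Boltyanski and Martini \cite{BM} lowered the bound to $\frac58\cdot 2^d$, apart from two further exceptional cases. Their result holds for the larger class of belt bodies, and it is the best bound of this kind that we know of.

Now $\frac34$ and $\frac58$ are the values of $i(B_n)/2^{n-1}$ for $n=3,4$ and for $n=5,6$. So one may ask whether the variation balls are the zonoids that are hardest to illuminate, once the contribution of cubes is discounted. The purpose of this paper is to answer this question, which can be read in two ways.

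First, one can fix the dimension $d-k$ of the largest cube onto which a $d$-dimensional zonoid $Z$ can be mapped linearly. We show that
\[
2^{d-k}\leq i(Z)\leq \frac34\cdot\frac56\cdots\frac{2k+1}{2k+2}\cdot 2^d
\]
for every $k$, and that the product of a variation ball and a cube attains the upper bound whenever $d\geq 2k$ (Theorem \ref{thm:main}). Thus $\frac34$ and $\frac58$ begin an infinite sequence of sharp constants. Second, one can simply exclude products. Then $B_{d+1}$ is extremal up to dimension $7$, but not beyond (Theorem \ref{thm:indec}).

We also determine the illumination numbers of zonoids that exceed $2^{d-1}$ (Theorem \ref{thm:values}). The same list was obtained for a different problem by Groenland and Johnston \cite[Theorem 1]{GJ}, following Melo and Winter \cite{MW}. It is the list of sizes above $2^{d-1}$ of the intersection of $\{0,1\}^N$ with a $d$-dimensional linear subspace. Our examples correspond to theirs. Intersection sizes are lower bounds for illumination numbers (Lemma \ref{lem:lower}), so their results do not give our upper bounds.

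\section{Preliminaries}
Throughout, $V$ is a real vector space of dimension $d$, and zonoids in $V$ are centred at $0$ and have nonempty interior. We write $p(Z)$ for the largest $p$ such that some linear map takes $Z$ onto $[-1,1]^p$, and put
\[
\kappa(Z):=d-p(Z)\qquad\mbox{and}\qquad \rho(Z):=2^{-d}\,i(Z).
\]
We call $Z$ {\em indecomposable} if it is not linearly isomorphic to a product of two convex bodies of positive dimension.

A {\em configuration} is a finite family $A=(a_e)$ of vectors spanning $V$. It generates the zonotope $Z(A):=\sum_e[-a_e,a_e]$, and we write $i(A)$, $p(A)$, $\kappa(A)$ and $\rho(A)$ for the invariants of $Z(A)$. If $d=0$, then $i(A):=1$. Two zonotopes are {\em equivalent} if they have generating configurations that differ by a linear isomorphism and a rescaling of the individual vectors.

We say that $w\in V$ {\em covers} a sign vector $\eps\in\{-1,1\}^A$ if $w=\sum_e t_ea_e$ with $\eps_et_e>0$ for all $e$. This means that $w$ is interior to the cone generated by the vectors $\eps_ea_e$, which is the cone generated by $Z(A)-z_\eps$, where $z_\eps:=-\sum_e\eps_ea_e$. Every vertex of $Z(A)$ is of the form $z_\eps$, and a polytope is illuminated as soon as its vertices are. Hence {\em $i(A)$ is the least number of vectors that together cover all sign vectors}. In particular, $i(A)$ does not change if we rescale vectors, or remove zero vectors and parallel copies.

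We use some elementary matroid terminology, see \cite{Ox}. The space of {\em dependencies} of $A$ is $L(A):=\{t\colon \sum_e t_ea_e=0\}$, and its dimension is the {\em nullity}. An {\em $s$-circuit} is a minimal dependent subfamily with $s$ members, and a {\em coloop} is a vector that lies in no circuit. The dependencies supported on circuits span $L(A)$. We call $A$ {\em simple} if it has no circuits of size $1$ or $2$, and {\em connected} if it cannot be split into two nonempty parts with independent spans. Any two vectors of a connected configuration lie in a common circuit \cite[Section 4.1]{Ox}. A subfamily $X\subseteq A$ is regarded as a configuration in its own span, and $A/X$ consists of the images of the remaining vectors in $V/\spn X$. The {\em support} of a linear functional is the set of vectors of $A$ on which it is nonzero.

The first lemma reduces zonoids to configurations. Reductions of this type go back to \cite{BS}.

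\begin{lemma}\label{lem:finite}
For a configuration $A$, the number $p(A)$ is the largest number of nonzero functionals with pairwise disjoint supports. For every zonoid $Z$ there is a simple configuration $A$ in $V$ with $i(Z)\leq i(A)$ and $\kappa(A)=\kappa(Z)$, which is connected if and only if $Z$ is indecomposable. If $Z$ is a zonotope we can take $Z(A)=Z$, and otherwise $A$ can be taken arbitrarily large.
\end{lemma}
\begin{proof}
The support function of $Z$ has the form $h(f)=\int|f(a)|\,d\mu(a)$ for a finite measure $\mu$ on a sphere \cite[Section 3.5]{Sch}. Let $G$ be the support of $\mu$. For functionals $f$ and $g$, the equality $h(f\pm g)=h(f)+h(g)$ holds for both signs if and only if $fg=0$ on $G$. So $p(Z)\geq p$ if and only if there are $p$ nonzero functionals whose pairwise products vanish on $G$. This gives the first assertion. Likewise, $Z$ is decomposable if and only if there is a nontrivial splitting $V^*=U\oplus U'$ with $fg=0$ on $G$ for all $f\in U$ and $g\in U'$, that is, $G$ lies in the union of two complementary proper subspaces.

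Choose a finite simple $A\subseteq G$ such that every quadratic form vanishing on $A$ vanishes on $G$. Then $A$ spans $V$, $\kappa(A)=\kappa(Z)$, and $A$ is connected if and only if $Z$ is indecomposable. If $G$ is finite, we include all its directions and rescale. If it is infinite, we can enlarge $A$ at will.

To compare the illumination numbers, take small disjoint neighbourhoods $U_a$ of the points $a\in A$, and let $K$ be generated by $\sum_a\mu|_{U_a}/\mu(U_a)$. A positive multiple of $K$ is a Minkowski summand of $Z$, so $i(Z)\leq i(K)$. As the neighbourhoods shrink, $K$ tends to $Z(A)$. If a finite set $W$ illuminates $Z(A)$, then by compactness the open sets $Z(A)^\circ-\lambda w$, $w\in W$, cover $Z(A)$ for some $\lambda>0$. This property persists for nearby convex bodies, so eventually $i(K)\leq i(A)$.
\end{proof}

Note that $\kappa(A)=0$ if and only if $A$ has no circuit of size at least $3$.

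\begin{lemma}\label{lem:minor}
Let $X\subseteq A$ and $F:=\spn X$.
\begin{enumerate}[(a)]
\item For each $v\in F$, the sign vectors whose restriction to $X$ is covered by $v$ can be covered by $i(A/X)$ vectors.
\item $\rho(A)\leq\rho(X)\rho(A/X)$, and both factors are at most $1$.
\item $\kappa(A)\leq\dim F+\kappa(A/X)$. The inequality is strict if some nonzero functional has its support in $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), lift a smallest covering set for $A/X$ to $V$ and add $Rv$ to each of its members, with $R$ large. This gives $i(A)\leq i(X)i(A/X)$. Taking for $X$ a single vector shows inductively that $\rho\leq 1$, and (b) follows. For (c), note that the functionals on $V/F$ lift to functionals whose supports avoid $F$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\eps\neq\eps'$ and $\eps-\eps'$ is orthogonal to $L(A)$, then no vector covers both $\eps$ and $\eps'$.
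\end{lemma}
\begin{proof}
If $\sum_e t_ea_e=\sum_e t'_ea_e$, where $t$ and $t'$ have signs $\eps$ and $\eps'$, then $t-t'\in L(A)$ and $\langle t-t',\eps-\eps'\rangle>0$.
\end{proof}

\section{Connection with the variation norm}
The ball $B_n$ is the image of $[-\frac12,\frac12]^n$ in $\R^n/\R(1,\ldots,1)$, so it is generated by an $n$-circuit. We put
\[
\beta_n:=2^{1-n}\binom{n}{\lceil n/2\rceil}\qquad\mbox{and}\qquad c_k:=\beta_{2k+1}=\beta_{2k+2}=\prod_{j=1}^k\frac{2j+1}{2j+2}.
\]
Thus $\rho(B_n)=\beta_n$ by \cite{LW}. We have $c_k\sim 2/\sqrt{\pi k}$, and $c_0,\ldots,c_7$ are
\[
1,\quad\frac34,\quad\frac58,\quad\frac{35}{64},\quad\frac{63}{128},\quad\frac{231}{512},\quad\frac{429}{1024},\quad\frac{6435}{16384}.
\]
If $A$ consists of an $n$-circuit and $m$ coloops, then the minimal nonempty supports are the coloops and the pairs in the circuit. Hence
\begin{equation}\label{eq:circuit}
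Z=B_n\times[-1,1]^m\mbox{\quad has\quad}\kappa(Z)=\lceil n/2\rceil-1\mbox{\quad and\quad}\rho(Z)=c_{\kappa(Z)}.
\end{equation}
By Lemma \ref{lem:minor}, every configuration containing an $n$-circuit has $\rho\leq\beta_n$. In particular, $\kappa\geq1$ implies $\rho\leq\frac34$, as in \cite{Ma,BS}.

We need a wider family of examples. Let $\Theta(s_1,\ldots,s_m)$ be the configuration consisting of groups $S_1,\ldots,S_m$ of $s_1,\ldots,s_m\geq1$ vectors, subject only to the condition that the $m$ groups have the same sum. It is the configuration of the graph formed by $m$ paths with common endpoints. Its dependencies are the vectors that take a constant value $t_j$ on each $S_j$, with $\sum_jt_j=0$. For $m=2$ it is a circuit.

As in \cite{LW}, we use the symmetric chains of de Bruijn, Tengbergen and Kruyswijk \cite{dBTK}. We recall their construction, since one of its features will be important. A {\em chain} of {\em length} $r+1$ on an interval of integers is a sequence of sign vectors $\eps^0,\ldots,\eps^r$ in which $\eps^j$ arises from $\eps^{j-1}$ by changing one coordinate $e_j$ from $-1$ to $1$. It is {\em monotone} if $e_1<\cdots<e_r$.

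The product of monotone chains of lengths $l$ and $l'$ on two adjacent intervals can be partitioned into $\min(l,l')$ monotone chains, of lengths
\[
l+l'-1,\quad l+l'-3,\quad\ldots,\quad|l-l'|+1.
\]
Indeed, index the product by $\{0,\ldots,l-1\}\times\{0,\ldots,l'-1\}$, and for $0\leq j<\min(l,l')$ go from $(0,j)$ to $(l-1-j,j)$ and then to $(l-1-j,l'-1)$. We call this {\em merging}. Merging one coordinate at a time gives the {\em standard partition} of $\{-1,1\}^s$. Its chains are monotone and symmetric about the middle level. So the number of chains of length at least $h\geq1$ is
\[
\nu_h(s):=\binom{s}{\lfloor (s+h)/2\rfloor}.
\]

\begin{proposition}\label{prop:theta}
The illumination number of $\Theta(s_1,\ldots,s_m)$ is
\[
\vartheta(s_1,\ldots,s_m):=\sum_{h\geq1}\prod_{j=1}^m\nu_h(s_j)=\sum_{r\in\mathbb{Z}}\prod_{j=1}^m\binom{s_j}{\lfloor s_j/2\rfloor+r}.
\]
\end{proposition}
\begin{proof}
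The two sums agree term by term if $r$ runs through $0,1,-1,2,-2,\ldots$. The second one counts the sign vectors that have, for some $r$, exactly $\lfloor s_j/2\rfloor+r$ positive entries in each $S_j$. By Lemma \ref{lem:lower} no two of them are covered by the same vector.

Conversely, take a chain from the standard partition on each $S_j$, and let the one on $S_{j_0}$ be shortest. For $j\neq j_0$ choose $(w_e)_{e\in S_j}$ so that the signs of $(w_e+t_j)_{e\in S_j}$ run through the $j$-th chain as $t_j$ runs through a finite set. These $t_j$ can be chosen independently. So, if the $w_e$ with $e\in S_{j_0}$ are large and have the appropriate signs, $\sum_ew_ea_e$ covers all members of the product of the chains with a given restriction to $S_{j_0}$. The number of vectors needed for the product is therefore at most the length of its shortest chain. Summing over all products gives the first sum.
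\end{proof}

For $d\geq3$ let $D_d$ be the zonotope generated by $\Theta(2,\ldots,2)$ with $d-1$ groups; the corresponding graph is $K_{2,d-1}$. It is indecomposable, it has dimension $d$, and $i(D_d)=2^{d-1}+2$. We can now state the results.

\begin{theorem}\label{thm:main}
If $Z$ is a $d$-dimensional zonoid and $k=\kappa(Z)$, then
\[
2^{d-k}\leq i(Z)\leq c_k2^d=2^{d-2k-1}\binom{2k+2}{k+1}.
\]
The upper bound is attained for all $d\geq 2k$. If $k\geq2$, then $Z$ attains it if and only if $Z$ is equivalent to $B_n\times[-1,1]^{d-n+1}$ with $n\in\{2k+1,2k+2\}$.
\end{theorem}

For $k<d<2k$ the upper bound is therefore strict, and we do not determine the maximum in that range.

\begin{theorem}\label{thm:indec}
An indecomposable zonoid $Z$ of dimension $d\geq3$ has $i(Z)\geq2^{d-1}+2$ if and only if it is equivalent to $D_d$, to $B_n$ with $4\leq n\leq8$, or to $Z(\Theta(1,3,3))$. In particular, the maximum of $i(Z)$ over these zonoids is
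\[
\binom{d+1}{\lceil (d+1)/2\rceil}\mbox{\quad if }3\leq d\leq7,\qquad\mbox{and}\qquad 2^{d-1}+2\mbox{\quad if }d\geq8.
\]
\end{theorem}

\begin{theorem}\label{thm:values}
The integers greater than $2^{d-1}$ that are illumination numbers of $d$-dimensional zonoids are $2^{d-1}+2^j$ with $0\leq j\leq d-1$ and, if $d\geq6$, also $35\cdot2^{d-6}$.
\end{theorem}

Theorem \ref{thm:main} also gives information on the intersection problem of \cite{MW,GJ}.

\begin{corollary}
Let $U$ be a $d$-dimensional subspace of $\R^N$. If a translate of $U$ contains more than $c_k2^d$ points of $\{-1,1\}^N$, then $U$ contains $d-k+1$ nonzero vectors with pairwise disjoint supports.
\end{corollary}
\begin{proof}
Let $A$ be the image of the standard basis in $\R^N/U^\perp$. The functionals on this space are the elements of $U$, and $L(A)=U^\perp$. By Lemma \ref{lem:lower} we have $\rho(A)>c_k$, so $\kappa(A)<k$.
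\end{proof}

\section{Illuminating small configurations}
Following Lov\'asz \cite{Lo}, we call a configuration $T$ of nullity two without coloops a {\em double circuit}. Each coordinate $t\mapsto t_e$ is then a nonzero functional $\ell_e$ on the plane $L(T)$. We put two vectors in the same {\em class} if their functionals are proportional. The circuits of $T$ are the complements of the classes.

The lines $\ker\ell_e$ give the classes a cyclic order, and an {\em arc} is a union of consecutive classes. We say that $T$ has {\em shape} $(s_1,\ldots,s_m)$ if it can be cut into consecutive nonempty arcs of these sizes. If $T$ has at least three classes, then passing to $T/\{a_e\}$ just erases $\ell_e$, and by Lemma \ref{lem:minor} it does not decrease $\rho$. We refer to this as {\em erasing} $a_e$.

\begin{lemma}\label{lem:shape}
If a double circuit $T$ has shape $(s_1,s_2,s_3)$, then $i(T)\leq\vartheta(s_1,s_2,s_3)$. If it has shape $(1,2,2,2)$, then $i(T)\leq15$, and if it has shape $(3,1,3,1)$, then $i(T)\leq28$.
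\end{lemma}
\begin{proof}
After rescaling and numbering the vectors, and choosing coordinates on $L(T)$, we may assume that $\ell_e(x,y)=y-\alpha_ex$ with $\alpha_1\leq\alpha_2\leq\cdots$, and that the given arcs are consecutive intervals.

We claim that one vector covers the product of monotone chains on two disjoint arcs $S<S'$, if the signs outside $S\cup S'$ are fixed. Let $e_1<\cdots<e_r$ and $f_1<\cdots<f_{r'}$ be the coordinates that change along the chains, and let $e_0$ be the first element of $S$. For $h\geq 1$ put $w_{e_h}:=-h$ and $w_{f_h}:=R^{2(r'-h)+2}$. For $0\leq j\leq r$ and $0\leq j'\leq r'$ consider the dependency with
\[
x=R^{2(r'-j')+1}\qquad\mbox{and}\qquad y=\alpha_{e_j}x+j+\tfrac12.
\]
Then
\begin{align*}
w_{e_h}+\ell_{e_h}(x,y)&=(\alpha_{e_j}-\alpha_{e_h})x+j-h+\tfrac12,\\
w_{f_h}+\ell_{f_h}(x,y)&=R^{2(r'-h)+2}-(\alpha_{f_h}-\alpha_{e_j})R^{2(r'-j')+1}+j+\tfrac12.
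\end{align*}
By monotonicity the first expression is positive for $h\leq j$ and negative for $h>j$. As $\alpha_{f_h}>\alpha_{e_j}$, for large $R$ the second is positive for $h\leq j'$ and negative for $h>j'$. If the remaining $w_e$ are large and have the required signs, then $\sum_ew_ea_e$ covers the product, as claimed.

A product of monotone chains on three arcs is thus covered by as many vectors as its shortest chain has members. The standard partitions now give the first assertion.

For shape $(1,2,2,2)$ the standard partitions give eight products, with lengths $(2,l_1,l_2,l_3)$, where $l_j\in\{1,3\}$. The four with at most one $3$ need one vector each, and the three with two $3$'s need at most two each. Merging turns $(2,3,3,3)$ into $(4,3,3)$ and $(2,3,3)$, which need at most five together. The total is $15$.

For shape $(3,1,3,1)$ there are nine products, with lengths $(l,2,l',2)$, where $l$ and $l'$ run through $4,2,2$. In eight of them we can merge two adjacent chains of length $2$ into chains of lengths $3$ and $1$, so three vectors suffice. The last one merges into $(5,4,2)$ and $(3,4,2)$, so four suffice. The total is $28$.
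\end{proof}

We shall use the following values of the symmetric function $\vartheta$.
\[
\begin{array}{c|ccccc}
(s_1,s_2,s_3)&(1,2,2)&(1,2,3)&(1,2,4)&(2,2,3)&(1,3,3)\\
\vartheta&5&9&16&16&18\\ \hline
(s_1,s_2,s_3)&(2,3,3)&(3,3,3)&(2,3,5)&(3,3,4)&(1,4,5)\\
\vartheta&28&56&95&95&100
\end{array}
\]
A double circuit with $N$ vectors spans a space of dimension $N-2$, so these numbers have to be divided by $2^{N-2}$ to bound $\rho$.

Double circuits will arise as follows. Let $C$ be a circuit in $A$, scaled so that its vectors sum to $0$, and let $F:=\spn C$. The coefficients in an expansion $u=\sum_{e\in C}u_ea_e$ of $u\in F$ are unique up to an additive constant. So $u$ determines a partition of $C$ into {\em level sets}. If $Y$ is a circuit of $A/C$, its dependency gives a combination $u_Y\in F$ of the vectors of $Y$, unique up to a scalar. Then {\em $C\cup Y$ is a double circuit whose classes are $Y$ and the level sets of $u_Y$}. Moreover,
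\begin{equation}\label{eq:span}
F\cap\spn W=\spn\{u_Y\colon Y\subseteq W\}\mbox{\quad for all }W\subseteq A\setminus C.
\end{equation}

\begin{lemma}\label{lem:chord}
If $C$ is an $n$-circuit with $n\geq4$, $x\in\spn C$, and $C\cup\{x\}$ is simple, then $C\cup\{x\}$ has a shape $(1,s,s')$ with $s,s'\geq2$. In particular, $\rho(C\cup\{x\})\leq\frac58$.
\end{lemma}
\begin{proof}
The set $\{x\}$ is a class, and by simplicity no class has more than $n-2$ members. If the arc $C$ cannot be cut into two arcs of size at least $2$, then its classes have sizes $1,n-2,1$, in this order. Joining $x$ to one of its neighbours then gives the shape $(1,2,n-2)$. For the last assertion, erase vectors to reach the shape $(1,2,2)$.
\end{proof}

\begin{lemma}\label{lem:four}
If $C=\{a_1,a_2,a_3,a_4\}$ is a circuit in $A$, then
\[
\rho(A)\leq\tfrac14\bigl(\rho(A/\{a_1,a_2\})+\rho(A/\{a_2,a_3\})+\rho(A/C)\bigr).
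\]
\end{lemma}
\begin{proof}
Scale $C$ to have sum $0$. By Lemma \ref{lem:minor}(a), the sign vectors with $\eps_1>\eps_2$ can be covered by $i(A/\{a_1,a_2\})$ vectors, and those with $\eps_2>\eps_3$ by $i(A/\{a_2,a_3\})$ vectors. The restrictions to $C$ of the other sign vectors form a product of chains of lengths $4$ and $2$, which merges into two chains. As $L(C)=\R(1,1,1,1)$, each chain on $C$ is covered by one vector. So $2i(A/C)$ further vectors suffice.
\end{proof}

\begin{lemma}\label{lem:three}
If $d=3$ and $\kappa(A)=2$, then $\rho(A)\leq\frac12$.
\end{lemma}
\begin{proof}
View $A$ as a set of points in the projective plane. The hypothesis says that it is not contained in two lines. We first show that it contains five points in general position, or a triangle with a further point on each of its three side lines.

Take two points of $A$. The points off their line include a triangle, and one of its side lines misses both points. This gives four points $q_1,\ldots,q_4$ in general position. Suppose that no five points are in general position. Then a fifth point $q_5$ lies on, say, $q_1q_3$. There is a point $q_6$ outside $q_1q_3\cup q_2q_4$, and by symmetry we may assume that it lies on $q_1q_2$. A collinear triple among $q_2,\ldots,q_6$ must consist of $q_4$, one of $q_2,q_6$, and one of $q_3,q_5$. The last two points and $q_1$ form the required triangle.

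It suffices to cover the sign vectors of each of these two configurations by four vectors.

In the case of the triangle we have a basis $a,a',b$ and, after rescaling, vectors $z=a+a'$, $x=a+\lambda b$ and $x'=a'+\lambda'b$ with $\lambda\lambda'\neq0$. Both $\{a,x,z\}$ and $\{a',x',z\}$ are bases. So $a+x+z$ covers the sign vectors that are positive on the first, and $-(a'+x'+z)$ covers those that are negative on the second. For any other sign vector, the cone of the signed vectors contains, modulo $b$, either $z$ and $-a$, or $-z$ and $a'$. Hence $v:=z-2a=2a'-z$ is interior to it modulo $b$, and one of $v\pm Rb$ covers the sign vector if $R$ is large.

Now let $b,a_1,\ldots,a_4$ be in general position, and put $a_{j+4}:=-a_j$. Choose the signs and the numbering so that $a_1,\ldots,a_8$ are in cyclic order modulo $b$. Let $\sum_{j=1}^4\lambda_ja_j=0$ be a nontrivial dependency, and put $\lambda_{j+4}:=-\lambda_j$. The signs of $\lambda_1,\ldots,\lambda_5$ cannot alternate, so after a cyclic shift $\lambda_3\lambda_4>0$. Modulo $b$, the vector $v:=a_4-a_1$ is interior to the cone of $-a_h$ and $a_j$ whenever $1\leq h<j\leq4$. So $v\pm Rb$ cover all sign vectors except possibly those with $\eps_1\geq\eps_2\geq\eps_3\geq\eps_4$. Of these, the ones with $\eps_2=-1$ are covered by $-(a_2+a_3+a_4)$. The others have $\eps_1=\eps_2=1$, and $\eps_3=1$ or $\eps_4=-1$. They are covered by $a_3+R(a_1+a_2)$, since $a_3$ is a positive multiple of $-a_4$ modulo $\spn\{a_1,a_2\}$.
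\end{proof}

\section{Proofs of Theorems \ref{thm:indec} and \ref{thm:values}}
\begin{proposition}\label{prop:half}
Let $A$ be a simple connected configuration of nullity at least two with $\rho(A)>\frac12$. Then the following hold.
\begin{enumerate}[(a)]
\item $Z(A)$ is equivalent to $D_d$ or to $Z(\Theta(1,3,3))$, or else $i(A)=2^{d-1}+1$.
\item Either $\kappa(A)=1$, or $\kappa(A)=2$ and $\rho(A)=\frac9{16}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $C=\{a_1,\ldots,a_n\}$ be a largest circuit, with sum $0$ and span $F$. So $n\geq3$ and $\kappa(A)\geq1$. If $Y$ is a circuit of $A/C$, then every level set of $u_Y$ has at least $|Y|$ members, as its complement in $C\cup Y$ is a circuit.

We first show that $A/C$ has no circuit of size at least $3$. If $n\geq5$, such a circuit would give $\rho(A)\leq\frac58\cdot\frac34<\frac12$. If $n\leq4$, then every such circuit $Y$ has only one level set, so $u_Y=0$. Suppose that a connected component $K$ of $A/C$ contains one. If $\{b,b'\}\subseteq K$ were a $2$-circuit, we could choose a circuit $Y\subseteq K$ through $b$ with $|Y|\geq3$. Replacing $b$ by $b'$ gives another such circuit. So $b$ and $b'$ both lie in $\spn(Y\setminus\{b\})$, which meets $F$ trivially, and hence they are parallel in $A$. This is impossible. Thus $F\cap\spn K=0$ by (\ref{eq:span}), which contradicts the connectedness of $A$.

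{\em Case 1: $F\neq V$.} As $A$ has no coloops, $A/C$ has a $2$-circuit $Y=\{b,b'\}$. By simplicity $u_Y\neq0$, so $C\cup Y$ has a shape $(2,s,s')$ with $s,s'\geq2$. If $n\geq5$, then erasing vectors gives $\rho(A)\leq\vartheta(2,2,3)/32=\frac12$. Hence $n=4$, and each $u_Y$ with $|Y|=2$ is a multiple of one of the independent vectors $a_1+a_2$, $a_1+a_3$, $a_1+a_4$.

We claim that it is always the same one. The three pairs in a parallel triple of $A/C$ give nonzero vectors $u_Y$ which, suitably scaled, sum to $0$. So they lie on one line. If $Y$ and $Y'$ lie in different parallel classes, with say $u_Y=a_1+a_2$ and $u_{Y'}=a_1+a_3$, then $Y\cup Y'\cup\{a_2,a_3\}$ is a $6$-circuit. This proves the claim, and we may assume that all these $u_Y$ are multiples of $u:=a_1+a_2=b+b'$.

Suppose that $x=\sum_jx_ja_j\in A$ lies neither in $\spn\{a_1,a_2\}$ nor in $\spn\{a_3,a_4\}$. Then $x_1\neq x_2$ and $x_3\neq x_4$, and we may assume that $x_2\neq x_4$. As
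\[
x=(x_1-x_2)a_1+(x_3-x_4)a_3+(x_2-x_4)(b+b'),
\]
we obtain a $5$-circuit, which is impossible. It follows that $A$ lies in $d-1$ planes through $u$ that are independent modulo $u$. So $\kappa(A)=1$. Each plane contains two vectors of $A$ which, after rescaling, have sum $u$. If there are no other vectors, then $Z(A)$ is equivalent to $D_d$.

Otherwise let $A_1$ consist of three vectors in one plane, and obtain $A_j$ from $A_{j-1}$ by adding a pair $b,b'$ with sum $u$ from another plane. The sign vectors of $A_j$ with $\eps_b=-1$ and $\eps_{b'}=1$ can be covered by $2^{j-1}$ vectors, by Lemma \ref{lem:minor}. The others are covered by the vectors
\[
w+\delta b=(w+\delta u)-\delta b',
\]
where $w$ runs through a covering set for $A_{j-1}$ and $\delta>0$ is small. So $i(A_j)\leq i(A_{j-1})+2^{j-1}$. As $i(A_1)=3$, we find that $i(A)\leq i(A_{d-1})\leq2^{d-1}+1$, and equality holds because $\rho(A)>\frac12$.

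{\em Case 2: $F=V$.} Now $d=n-1$, and there exists $x\in A\setminus C$. If $n=3$, then $i(A)=3$ and $\kappa(A)=1$. For $n\geq4$ we apply Lemmas \ref{lem:shape} and \ref{lem:chord}. If $n=4$, then $i(A)=5$, and $\kappa(A)=1$ by Lemma \ref{lem:three}. If $n=5$, then $i(A)=9$, and $\kappa(A)\leq2$ by Lemma \ref{lem:three} applied to $A/\{a_1\}$. If $n\geq7$, then $\rho(A)\leq\vartheta(1,2,4)/32=\frac12$, which is excluded.

Let $n=6$. The shape in Lemma \ref{lem:chord} must be $(1,3,3)$. If an arc of size $3$ were not a class, we could regroup into arcs of sizes $1,2,4$ or $2,2,3$, giving $\rho(A)\leq\frac12$. So each $x\in A\setminus C$ has two level sets of size $3$. If there are two such vectors, we may take them to be $x=a_1+a_2+a_3$ and $y=a_1+a_3+a_4$. Apply Lemma \ref{lem:four} to the circuit $\{a_1,a_2,a_3,x\}$. Modulo $\{a_1,a_2\}$, and modulo $\{a_2,a_3\}$, the rest of $C$ and $y$ satisfy the hypotheses of Lemma \ref{lem:chord}. Modulo the whole circuit, $\{a_4,a_5,a_6\}$ is a circuit. Hence $\rho(A)\leq\frac14(\frac58+\frac58+\frac34)=\frac12$. We conclude that $A$ is $\Theta(1,3,3)$ up to scaling, with $x=a_1+a_2+a_3$ say. Then $\rho(A)=\frac9{16}$, and the supports $\{a_1,a_2\}$, $\{a_4,a_5\}$ and $\{a_3,a_6,x\}$ show that $\kappa(A)\leq2$.
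\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indec}]
Let $Z$ be indecomposable with $i(Z)\geq2^{d-1}+2$, and take $A$ as in Lemma \ref{lem:finite}. By Proposition \ref{prop:half}, $A$ is a circuit, or $Z(A)$ is equivalent to $D_d$ or $Z(\Theta(1,3,3))$. In particular $|A|$ is bounded, so $Z$ is a zonotope and we can take $Z(A)=Z$. The theorem now follows from Proposition \ref{prop:theta}, as $i(B_4),\ldots,i(B_8)$ are $6,10,20,35,70$, and $\beta_n<\frac12$ for $n\geq9$.
\end{proof}

\begin{corollary}\label{cor:half}
If $Z$ is a zonoid with $\rho(Z)>\frac12$, then one of the following holds.
\begin{enumerate}[(a)]
\item $Z$ is equivalent to $B_n\times[-1,1]^{d-n+1}$ with $2\leq n\leq8$.
\item $\kappa(Z)\leq1$ and $\rho(Z)=\frac12+2^{-j}$ for some integer $j\geq2$.
\item $\kappa(Z)\leq2$ and $\rho(Z)=\frac9{16}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For indecomposable zonotopes this follows from Proposition \ref{prop:half}. If $Z$ is indecomposable and not a zonotope, take $A$ in Lemma \ref{lem:finite} with $|A|>2d$. Then $2^{d-1}<i(Z)\leq i(A)=2^{d-1}+1$, so $Z$ has the same invariants as $A$.

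For products we have $\kappa(K\times K')\leq\kappa(K)+\kappa(K')$ and $\rho(K\times K')\leq\rho(K)\rho(K')$. The second inequality is an equality if $K$ is equivalent to some $B_n$, for example if $K$ is a segment. Indeed, the proof of Proposition \ref{prop:theta} gives $i(K)$ boundary points $z$ of which no two are illuminated by one direction, and each set $\{z\}\times K'$ requires $i(K')$ directions of its own.

So we may discard the one-dimensional factors of $Z$, and assume that at least two indecomposable factors remain. By the indecomposable case, each of them has $\rho\leq\frac58$, or else has $\rho=\frac34$ and $\kappa=1$ and is planar or equivalent to $B_4$. As $\rho(Z)>\frac12$, there are exactly two, both of the second kind. Hence $\kappa(Z)\leq2$ and $\rho(Z)\leq\frac9{16}$. Equality holds if a factor is equivalent to $B_4$. It also holds if both are planar, since then $8<i(Z)\leq9$.
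\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
By Corollary \ref{cor:half} no other values occur. The configuration $\Theta(1,2,\ldots,2)$ with $m\geq0$ groups of size $2$ has dimension $m+1$ and illumination number $2^m+1$. The products of these zonotopes, and of $B_7$, with cubes give all the listed values.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
The idea is that a counterexample with $\kappa\geq k$ has no short circuits, and therefore contains a large double circuit with small classes. We begin with two estimates for this situation. For $q\geq2$ put
\[
\tau_q:=\frac{\vartheta(1,4,2q)}{2^{2q+3}}=\frac{5q+3}{8q+8}\,c_{q-1}.
\]

\begin{lemma}\label{lem:num}
We have $\frac58\beta_s<c_{s+1}$ for $s=3$ and for all $s\geq5$. Moreover, $\tau_2<c_6$, and $\tau_q<c_{2q+3}$ for all $q\geq3$.
\end{lemma}
\begin{proof}
Directly, $\frac58\beta_3=\frac{15}{32}<c_4$, $\frac58\beta_6=\frac{25}{64}<c_7$, $\tau_2=\frac{13}{32}<c_6$ and $\tau_3=\frac{45}{128}<\frac{46189}{131072}=c_9$. Since $c_{j+2}/c_j>1-\frac1{j+2}$, we have
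\[
\frac{\beta_{2q+2}}{\beta_{2q}}=1-\frac1{2q+2}<\frac{c_{2q+3}}{c_{2q+1}}\mbox{\quad and\quad}\frac{\tau_{q+1}}{\tau_q}=1-\frac{5q+4}{(5q+3)(2q+4)}<\frac{c_{2q+5}}{c_{2q+3}}.
\]
Induction settles $\tau_q$ and even $s\geq6$. For odd $s\geq5$ use $\beta_s=\beta_{s+1}$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $T$ be a double circuit with $N\geq9$ vectors whose classes have size at most $4$.
\begin{enumerate}[(a)]
\item $T$ has an arc of size $4$, or it has shape $(2,3,N-5)$, or all its classes have size $3$.
\item If $N=2q+5$, then $\rho(T)\leq\tau_q$, unless $T$ consists of three classes of size $3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose there is no arc of size $4$. Then some class has size $3$, since otherwise there would be consecutive classes of sizes $2,2$, or $1,2,1$, or $1,1,1,1$. A neighbour of a class of size $3$ has size $2$ or $3$, and (a) follows.

For (b), if there is an arc of size $4$, we take the next class as a second arc. So in every case $T$ has, up to order, one of the shapes below. Put $m_j:=\binom{2q-4}{q-2+j}$. Pascal's rule gives
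\begin{align*}
\vartheta(1,4,2q)=\vartheta(2,4,2q-1)=\vartheta(2,3,2q)&=52m_0+76m_1+28m_2+4m_3,\\
\vartheta(3,4,2q-2)=\vartheta(4,4,2q-3)&=52m_0+69m_1+18m_2+m_3,\\
\vartheta(3,6,2q-4)&=60m_0+60m_1+6m_2.
\end{align*}
The last line is only needed if all classes have size $3$ and $N>9$, and then $m_0\leq2m_1$. So the first line is the largest, and Lemma \ref{lem:shape} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A linear surjection takes an illuminating set of $Z$ to an illuminating set of the image. This gives the lower bound. The upper bound has already been noted for $k\leq1$. By Lemma \ref{lem:finite} and (\ref{eq:circuit}), all that remains is to prove the following for $k\geq2$:
\begin{quote}
If $A$ is simple, has nullity at least two, and $\kappa(A)\geq k$, then $\rho(A)<c_k$.
\end{quote}
For $k=2,3$ this follows from Corollary \ref{cor:half}. We proceed by induction. So let $k\geq4$, and suppose by way of contradiction that $A$ is as above and $\rho(A)\geq c_k$. By the induction hypothesis and (\ref{eq:circuit}), if $j<k$, then every configuration with $\kappa\geq j$ has $\rho\leq c_j$.

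\medskip
{\em Step 1. Every circuit of $A$ has size at least $g:=\max(k,5)$.}

Let $C$ be an $s$-circuit. Suppose that $s<k$ and $s\neq4$, and put $j:=k-s+1\geq2$. Lemma \ref{lem:minor} gives $\rho(A)\leq\beta_sc_j$. The ratio $c_{j+s-1}/c_j$ increases with $j$, and by Lemma \ref{lem:num} it exceeds $\beta_s$ at $j=2$. Hence $\rho(A)<c_k$, a contradiction.

If $s=4$ and $k\geq5$, then Lemma \ref{lem:four} gives $\rho(A)\leq\frac12c_{k-2}+\frac14c_{k-3}$. For $k=5$ this is $\frac{55}{128}<c_5$, and its ratio to $c_k$ decreases with $k$.

Finally let $s=k=4$. We have $\kappa(A/C)\geq1$ and $\frac34\cdot\frac58<c_4$. So $\kappa(A/C)=1$ and, by Lemma \ref{lem:chord}, no other vector of $A$ lies in $\spn C$. For each pair $P\subset C$ we have $\kappa(A/P)\geq2$. If $\rho(A/P)\leq\frac9{16}$ for some $P$, then Lemma \ref{lem:four} gives
\[
\rho(A)\leq\tfrac14\left(\tfrac9{16}+\tfrac58+\tfrac34\right)=\tfrac{31}{64}<c_4.
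\]
So by Corollary \ref{cor:half}, each $Z(A/P)$ is equivalent to the product of $B_5$ or $B_6$ with a cube. In particular, $A/P$ has no $3$-circuit. If $Y$ were a $2$-circuit of $A/C$, it would follow that $u_Y\in\spn P$ for every $P$, so that $u_Y=0$, contrary to simplicity. Hence the only circuit of $A/P$ of size at most $2$ is $C\setminus P$. Therefore $A/P$, and so also $A$, has nullity two. But then $A\setminus C$ has $d-2$ members, and some nonzero functional has its support in $C$. Lemma \ref{lem:minor}(c) now gives $\kappa(A)\leq3$, a contradiction.

\medskip
From now on $C$ is a largest circuit, $n:=|C|\geq g$ and $F:=\spn C$.

\medskip
{\em Step 2. The circuit $C$ lies in a double circuit with at least $k+3$ vectors.}

As $A$ has nullity at least two, $A/C$ has a circuit. Let $Y$ be a largest one. If $|Y|\geq3$, we use $n\geq k$. If $|Y|=2$, then $\kappa(A/C)=0$, so $k\leq n-1$ by Lemma \ref{lem:minor}(c). If $|Y|=1$, then in addition the vectors outside $F$ do not span $V$, so $k\leq n-2$. In each case $|C\cup Y|\geq k+3$.

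\medskip
{\em Step 3. If $T\subseteq A$ is a double circuit with $N\geq k+3$ vectors, then $N=k+3$. Moreover, either $k\in\{5,7\}$ and all classes of $T$ have size $2$, or $k=6$ and all classes have size $3$.}

We have $\rho(T)\geq c_k$, and by Step 1 the classes have size at most $N-g$. A class is a circuit modulo its complement. So a class of size at least $5$ would give $\rho(T)\leq\frac58\beta_g<c_{g+1}$, and hence all classes have size at most $4$.

If $N\geq11$, we erase at most one vector to leave $2q+5\geq11$ vectors. Then $k\leq2q+3$ and $\rho(T)\leq\tau_q<c_k$, which is impossible.

Let $N=10$. Erase a vector, taken from a class of size $3$ if there is one. Lemma \ref{lem:odd} gives $\rho(T)\leq\tau_2<c_6$. So $k=7$, and the classes have size at most $3$. As $\frac{100}{256}<c_7$, the shapes $(2,3,5)$, $(4,1,5)$ and $(4,3,3)$ are excluded. By Lemma \ref{lem:odd}(a) there is an arc of size $4$, and the complement of any such arc must consist of three classes of size $2$. Applying this again to two adjacent classes of size $2$ shows that all classes have size $2$.

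Let $N=9$, so that $k\leq6$. By Lemma \ref{lem:odd}, $T$ consists of three classes of size $3$. Then $\rho(T)\leq\frac{56}{128}<c_5$, so $k=6$.

Let $N=8$, so that $k\leq5$ and the classes have size at most $3$. The complement of an arc of size $3$ either splits into arcs of sizes $2$ and $3$, or has classes of sizes $1,3,1$. In both cases Lemma \ref{lem:shape} would give $\rho(T)\leq\frac{28}{64}<c_5$. So there is no arc of size $3$, and hence all classes have size $2$. Erasing a vector gives the shape $(1,2,2,2)$, so $\rho(T)\leq\frac{15}{32}<c_4$ and $k=5$.

Let $N=7$, so that $k=4$ and the classes have size at most $2$. The number of maximal runs of singleton classes that have odd length is odd, and three such runs would need nine vectors. Pairing adjacent singletons therefore gives the shape $(1,2,2,2)$. So $\rho(T)<c_4$, which is impossible.

\medskip
By Steps 2 and 3, either $k\in\{5,7\}$ and $n=k+1$, or $k=n=6$. In the second case all circuits have size $6$. In both cases, every double circuit with $n+2$ vectors has all its classes of size $2$. In particular, for each $2$-circuit $Y$ of $A/C$ the level sets of $u_Y$ form a partition $\Pi_Y$ of $C$ into pairs.

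To finish we consider subfamilies $X\subseteq A$ of nullity three without coloops. The coordinate functionals on $L(X)$ assign to each vector of $X$ a point of the real projective plane. Call a vector {\em single} if no other vector of $X$ gives the same point. If $a$ is single, then $X\setminus\{a\}$ is a double circuit, and its classes correspond to the lines joining the point of $a$ to the other points. Also, two vectors giving the same point lie in the same class of any double circuit in $X$ that contains them.

\medskip
{\em Step 4. If $Y$ and $Y'$ are $2$-circuits in the same parallel class of $A/C$, then $\Pi_Y=\Pi_{Y'}$.}

It is enough to treat pairs in a parallel triple $b_1,b_2,b_3$. Let $X:=C\cup\{b_1,b_2,b_3\}$. The $b_j$ give three distinct points on the line $\Lambda$ of functionals that vanish on $L(C)$, and the points of $C$ are not on $\Lambda$. So the $b_j$ are single. As $|X|=n+3$, a line through a single vector and another point carries exactly three vectors. Hence the line through two single vectors carries a third single vector.

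The Sylvester--Gallai theorem says that a finite set of points in the real projective plane is collinear unless some line contains exactly two of them. So all single vectors are on $\Lambda$. Thus each vector of $C$ shares its point with another vector of $C$, and this determines $\Pi_Y$ for all three pairs $Y$.

\medskip
{\em Step 5. The case $k\in\{5,7\}$.}

There is no double circuit with more than $n+2$ vectors, so $\kappa(A/C)=0$. If $Y$ and $Y'$ are $2$-circuits in different parallel classes of $A/C$, then for the same reason $X:=C\cup Y\cup Y'$ has no single vector. As in Step 4, it follows that $\Pi_Y=\Pi_{Y'}$.

So there is a pair $\{a_e,a_f\}\subset C$ that belongs to every $\Pi_Y$. The nonzero functional $u\mapsto u_e-u_f$ on $F$ vanishes on all $u_Y$ with $|Y|=2$. By (\ref{eq:span}) it extends to a functional on $V$ whose support lies in $F$. Lemma \ref{lem:minor}(c) gives $\kappa(A)\leq n-2=k-1$, a contradiction.

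\medskip
{\em Step 6. The case $k=6$.}

Let $T\supset C$ be a double circuit with three classes of size $3$, so that $\rho(T)\leq\frac7{16}$. As $\frac7{16}\cdot\frac34<c_6$, the configuration $A/T$ has no circuit of size at least $3$. Suppose that it has a $2$-circuit $Y$. There is no double circuit with ten vectors, so $X:=T\cup Y$ has no single vector. Hence each class of $T$ gives just one point. Some nonzero dependency of $X$ then vanishes on two of these classes, and we obtain a circuit of size at most $5$, which is impossible. So all vectors outside $\spn T$ are coloops. Removing them does not decrease $\kappa$, so we may assume that $d=7$ and $p(A)=1$.

The space $V/F$ is now a plane, and the nonzero vectors of $A/C$ form parallel classes $P_1,\ldots,P_r$ with $r\geq3$. The set $P_2\cup\cdots\cup P_r$ is the support of a functional. As $p(A)=1$, it must span $V$.

Suppose that $r=3$. By Step 4 and (\ref{eq:span}), the space $F\cap\spn P_j$ consists of vectors whose coefficients are constant on three fixed pairs, so it has dimension at most $2$. Hence $P_2\cup P_3$ spans a space of dimension at most $6$, a contradiction.

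Suppose that $r\geq4$. By Step 3, for each $3$-circuit $Y$ of $A/C$ the vector $u_Y$ has two level sets of size $3$. Take four vectors from different parallel classes, and three distinct triples $Y,Y',Y''$ among them. Then $u_{Y''}=\lambda u_Y+\lambda'u_{Y'}$ with $\lambda\lambda'\neq0$. If $u_Y$ and $u_{Y'}$ gave different partitions of $C$, all four intersections of their level sets would be nonempty, and $u_{Y''}$ would have at least three level sets. So $u_Y$ and $u_{Y'}$ are parallel.

As $r\geq4$, we can pass from any $3$-circuit of $A/C$ to any other by repeatedly exchanging a vector for one from a parallel class that is not in use. So the vectors $u_Y$ with $|Y|=3$ all lie on one line. The dependency of a $2$-circuit is a combination of those of two $3$-circuits, so the $u_Y$ with $|Y|=2$ lie on the same line. By (\ref{eq:span}), $P_1\cup\cdots\cup P_r$ spans a space of dimension at most $3$. This last contradiction proves the theorem.
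\end{proof}

\end{document}
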